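# Equality in the Simes and Benjamini–Hochberg inequalities: a characterization of FDG copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Simes test and the Benjamini–Hochberg (BH) procedure attain their nominal error rates under independence, and stay below or at them under positive regression dependence. We determine when equality holds. Our main result concerns one-factor copulas whose linking copulas are symmetric and concave in each argument. For such a copula, the Simes test is exact at every level if and only if the copula belongs to the FDG class of Mazo, Girard and Forbes, with generators not required to be differentiable. Without symmetry, the solutions are the copulas that can be built on Marshall links with a common singular curve. For an arbitrary copula, we show that a known sufficient martingale condition is also necessary for BH to be exact against all fixed values of the non-null p-values. Under positive regression dependence, this exactness holds at every level if and only if all bivariate margins belong to the Durante class. We also identify the extreme-value copulas for which the Simes test is exact.

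**Keywords:** one-factor copula, Durante class, Simes inequality, false discovery rate, extreme-value copula.

## 1 Introduction

Mazo, Girard and Forbes [14] constructed the FDG copulas by inserting linking copulas of the Durante class [5] into the one-factor model [11]. The links were chosen so that the integral defining the model could be calculated. The authors remarked in passing that the result is the smallest argument multiplied by a function of the others. It is natural to ask whether this remark has a statistical meaning, and whether it singles out their class among one-factor copulas. The answer lies in multiple testing, where the relevant literature is the following.

For independent uniform p-values, the Simes test has size exactly $\alpha$ [17]. If $d$ of $m$ hypotheses are true, the BH procedure [1] then has false discovery rate (FDR) exactly $\alpha d/m$. Under positive dependence, including monotone factor models, these identities become inequalities [2, 16].

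A sufficient condition for equality is the reverse martingale property used in [18] and studied under dependence by Heesen and Janssen [9], whose examples include a common-shock model. Finner, Dickhaus and Roters [8] found a factor model with a density in which equality holds for $\alpha\le 1/2$. A converse result in [10] keeps independence and varies the procedure.

Recent work measures how far the FDR can exceed its nominal value in Gaussian factor models [4, 12] and under conditional independence [21]. To our knowledge, the dependence structures that give equality have not been characterized.

In this paper, we show that every FDG copula gives equality. Conversely, among one-factor copulas with symmetric links that are concave in each argument, no other copula makes the Simes test exact at every level. We also solve the problem without symmetry. In addition, we characterize BH exactness for arbitrary copulas, for positively regression dependent copulas and for extreme-value copulas.

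Section 2 contains the results that need no factor structure, Section 3 treats one-factor copulas, and Section 4 is a discussion. All proofs are given in the Appendix.

## 2 Exact copulas

Definitions are given in Section 2.1. Sections 2.2, 2.3 and 2.4 deal with arbitrary, positively dependent and extreme-value copulas respectively.

### 2.1 Definitions

Let $(U_1,\dots,U_d)$, $d\ge2$, be the null p-values, with distribution a copula $C$. Put $N(t)=\#\{i:U_i\le t\}$. Fix $\alpha\in(0,1)$, an integer $m\ge d$ and non-null p-values $q_1,\dots,q_{m-d}\in[0,1]$. Let $t_k=\alpha k/m$, and let $R$ be the largest $k\in\{0,\dots,m\}$ such that at least $k$ of the $m$ p-values are at most $t_k$. The BH procedure makes $R$ rejections, and
$$\mathrm{FDR}=E\,\frac{N(t_R)}{\max(R,1)}.$$
When $m=d$, this is the size of the Simes test,
$$s_C(\alpha)=P\big(U_{(k)}\le \alpha k/d\ \text{ for some }k\big).$$

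**Exactness.** We call $C$ *Simes-exact at level $\alpha$* if $s_C(\alpha)=\alpha$. We call it *BH-exact at level $\alpha$* if $\mathrm{FDR}=\alpha d/m$ for all $m$ and all $q_1,\dots,q_{m-d}$. Equivalently, the identity holds for all random non-null p-values independent of the null ones. When no level is mentioned, the property is required for every $\alpha\in(0,1)$.

**Min-linearity.** We call $C$ *min-linear* if, for each $i$, the ratio $C(u_1,\dots,u_d)/u_i$ does not depend on $u_i\in(0,\min_{j\ne i}u_j]$. For $d=2$, these are the copulas
$$C(u,v)=\min(u,v)\,f(\max(u,v)), \tag{1}$$
which form the Durante class, also called lower semilinear copulas [5, 6]. Unlike [14], we do not require the generator $f$ to be differentiable.

We write $\Pi$ for the independence copula and $C^s$ for the average of $C$ over all permutations of its arguments. We say that $C$ has *no ties* if $P(U_i=U_j)=0$ for all $i\ne j$.

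### 2.2 Arbitrary dependence

Put $M_i(t)=\mathbf 1(U_i\le t)/t$ and $Z(t)=N(t)/t$. For $0<t\le\alpha\le1$, let $\mathcal F^\alpha_t$ be generated by the variables $M_j(s)$, and $\mathcal N^\alpha_t$ by the variables $N(s)$, with $t\le s\le\alpha$. Reverse martingales for these filtrations are indexed by $(0,\alpha]$.

**Lemma 1.** *Let $\alpha\in(0,1]$.*

*(i) $C$ is min-linear if and only if the $M_i$ are reverse martingales for $\mathcal F^1$.*

*(ii) If $C$ is exchangeable, then $Z$ is a reverse martingale for $\mathcal N^\alpha$ if and only if the $M_i$ are reverse martingales for $\mathcal F^\alpha$.*

*(iii) If the $M_i$ are reverse martingales for $\mathcal F^\alpha$ and $C$ has no ties, then, given $\mathcal F^\alpha_\alpha$, the coordinates lying in $[0,\alpha]$ are independent and uniform on $[0,\alpha]$.*

Part (ii) is essentially Example 3.2(d) of [9].

**Theorem 1.** *Let $C$ be any copula and $\alpha\in(0,1)$.*

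*(i) $C$ is BH-exact at level $\alpha$ if and only if $Z$ is a reverse martingale for $\mathcal N^\alpha$.*

*(ii) $C$ is BH-exact if and only if $C^s$ is min-linear.*

*(iii) Suppose that $C$ has no ties. Then $C$ is BH-exact at level $\alpha$ if and only if, given $N(\alpha)$, the ordered null p-values in $[0,\alpha]$ are distributed as an ordered independent uniform sample on $[0,\alpha]$. It is BH-exact if and only if $C^s=\Pi$.*

Sufficiency in (i) is the argument of [9, 18], and necessity is the new part. Its proof uses the non-null p-values to steer the rejection threshold, a device that appears in adversarial form in [20]. Part (iii) shows that the mechanism behind Example 2.3 of [8] is the only one possible without ties.

### 2.3 Positive regression dependence

Let $U_{-i}$ be the vector without its $i$-th coordinate. We say that $C$ is *PRDS* [2] if $E[g(U_{-i})\mid U_i=u]$ has a version that is nonincreasing in $u$, for all $i$ and all bounded nonincreasing Borel functions $g$. We say that $C$ is *weakly PRDS* if the same holds for $E[g(U_{-i})\mid U_i\le u]$. The first property implies the second.

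Let $\Gamma_i(u,v)$ be the value of $C$ when the $i$-th argument is $u$ and all the others are $v$.

**Lemma 2.** *If $C$ is weakly PRDS and Simes-exact at level $\alpha$, then for every $i$,*
$$\Gamma_i(u,\alpha)/u=\Gamma_i(\alpha,\alpha)/\alpha \tag{2}$$
*at $u=\alpha(d-1)/d$. If $C$ is moreover PRDS, then (2) holds for all $u\in(0,\alpha]$.*

Under PRDS, exactness in dimension $d$ turns out to be decided by pairs.

**Theorem 2.** *For a PRDS copula $C$, the following are equivalent.*

*(a) $C$ is BH-exact.*

*(b) Every bivariate margin of $C$ is Simes-exact.*

*(c) Every bivariate margin of $C$ belongs to the Durante class.*

*(d) $C$ is min-linear.*

*If these conditions hold and $C$ has no ties, then $C=\Pi$.*

### 2.4 Extreme-value copulas

For extreme-value copulas, a single level suffices.

**Theorem 3.** *For an extreme-value copula $C$, the following are equivalent.*

*(a) $C$ is Simes-exact at some level $\alpha\in(0,1)$.*

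*(b) $C$ is BH-exact.*

*(c) There are numbers $\lambda_S\ge0$, with $\sum_{S\ni i}\lambda_S=1$ for each $i$, such that*
$$C(u_1,\dots,u_d)=\prod_{\emptyset\ne S\subset\{1,\dots,d\}}\Big(\min_{i\in S}u_i\Big)^{\lambda_S}. \tag{3}$$

The copulas (3) are the Marshall–Olkin copulas with equal marginal rates, also known as Tawn–Molchanov models [19]. The EV-FDG copulas of [14] are among them, because the exponent of $u_{(1)}$ in their expression equals one, so that they are min-linear.

## 3 Exact one-factor copulas

Section 3.1 constructs exact one-factor copulas, and Section 3.2 gives the converse. Examples follow in Section 3.3, and Section 3.4 lets the dimension grow.

### 3.1 Construction

Let $U_1,\dots,U_d$ be independent given a uniform factor $U_0$, and let the link $A_i$ be the copula of $(U_0,U_i)$. Then
$$C(u_1,\dots,u_d)=\int_0^1\prod_{i=1}^d\partial_1A_i(x,u_i)\,dx. \tag{4}$$
An FDG copula is a copula that has a representation (4) with all links of the form (1).

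Let $G:(0,1]\to[0,1]$ be nondecreasing. We call a bivariate copula $A$ a *$G$-link* if, for some function $\varphi$,
$$A(x,v)=xv\,\varphi\big(\max(x,G(v))\big),\qquad x,v\in(0,1]. \tag{5}$$
When $\varphi$ is nonincreasing, (5) is a shock-model copula in the sense of Marshall [13], with any singular mass lying on the curve $x=G(v)$. The choice $G(v)=v$ gives the Durante class, with $f(t)=t\varphi(t)$.

**Proposition 1.** *If $A_1,\dots,A_d$ are $G$-links for the same $G$, then (4) is min-linear, and hence BH-exact. In particular, every FDG copula is BH-exact.*

### 3.2 Characterization

A link is *conditionally increasing* (CI) if it is concave in each argument. This means that each of its two variables is stochastically increasing in the other. The Gaussian, Gumbel, Clayton and Frank copulas with positive dependence are CI. A Durante copula is CI exactly when its generator is concave.

A link $A$ is *flat* on an open interval $I$ if $A(\cdot,v)$ is affine on $I$ for every $v$. The variable then does not respond to the factor within $I$. A system of links is *reduced* if, whenever all links but one are flat on an interval, the remaining one is flat there too. This holds if the links are identical, or if two of them are flat on no interval.

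**Theorem 4.** *Let $C$ be given by (4) with CI links. The following are equivalent.*

*(a) $C$ is Simes-exact.*

*(b) $C$ is BH-exact.*

*(c) $C$ has a representation (4) whose links are CI $G$-links for a common $G$.*

*If the given links are also symmetric, these conditions are equivalent to*

*(d) $C$ is an FDG copula,*

*and the generators can then be taken concave. If the given links are reduced, they can themselves be used in (c) and, when they are symmetric, in (d).*

No smoothness is assumed. Condition (a) involves only one univariate distribution, that of the Simes p-value $\min_k dU_{(k)}/k$. With symmetric CI links, the uniformity of this single variable thus forces the whole FDG structure.

**Remark 1.** It would not be enough to require exactness at small levels. Example 2.3 of [8] is an exchangeable, dependent model with CI links and a density, and it is exact for all $\alpha\le1/2$. By Theorem 1(iii), it is not BH-exact at all levels.

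### 3.3 Examples

**Example 1** (Four FDG families). The Cuadras–Augé, Fréchet and Durante-sinus generators of [14] are concave. The Durante-exponential generators are not, but Proposition 1 applies to all four families.

**Example 2** (Marshall–Olkin links). Take $G(v)=v^\kappa$ with $\kappa>0$, and $\varphi_i(x)=x^{-\theta_i}$ with $0\le\theta_i\le\min(1,1/\kappa)$. The links
$$A_i(x,v)=\min\big(x^{1-\theta_i}v,\ xv^{1-\kappa\theta_i}\big)$$
are CI and give an exact copula. The case $\kappa=1$ is the FDG copula with Cuadras–Augé generators.

**Example 3** (Symmetry is needed for (d)). In Example 2, take $\kappa=1/2$ and $\theta_i=1$. Then $C(u)=u_{(1)}\prod_{i\ge2}\sqrt{u_{(i)}}$, a member of the family of [7] and of Example 3.3 in [9]. Here $U_i=\max(U_0^2,V_i^2)$ with independent uniform $V_i$. Thus, for $d\ge3$, we have $P(U_1=U_2>U_3)=0$, and the value of a tie $U_1=U_2$ has a positive density on $(0,1)$.

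In an FDG copula, ties occur only at the value of the factor, and $P(U_3<x\mid U_0=x)=xf_3'(x)$. An FDG representation of $C$ would therefore have $f_3\equiv1$, and likewise $f_i\equiv1$ for all $i$. The coordinates would then all be equal. Hence $C$ is not FDG.

**Example 4** (Exactness without PRDS). Heesen and Janssen [9, Section 3] ask whether every reverse martingale model is weakly PRDS. The FDG copula with $f_1\equiv1$ and $f_2(t)=f_3(t)=\max(1/2,t)$ shows that the answer is no.

Here $U_1=U_0$. For $j=2,3$, the probability $P(U_j\le1/4\mid U_0=x)$ equals $1/2$, $0$ and $1/4$ on $(0,1/4)$, $(1/4,1/2)$ and $(1/2,1)$ respectively. The decreasing event $B=\{\min(U_2,U_3)\le1/4\}$ thus satisfies
$$P(B\mid U_1\le1/2)=12/32<13/32=P(B\mid U_1\le1).$$

### 3.4 High dimension

When the links are identical, the loss of exactness persists as $d$ grows.

**Theorem 5.** *Let $A$ be a copula that is concave in its first argument, and let $C_d$ be given by (4) with $A_1=\dots=A_d=A$.*

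*(i) Suppose that $A(x,v)/v$ is nonincreasing in $v$, and that $A$ is not a $G$-link for any $G$. Then $\limsup_{d\to\infty}s_{C_d}(\alpha)<\alpha$ for all $\alpha$ in a nonempty open interval.*

*(ii) $C_d$ is BH-exact for every $d$ if and only if $A$ is a $G$-link for some $G$.*

Part (ii) assumes only that the variables are stochastically increasing in the factor.

## 4 Discussion

The FDG class was designed for tractability, but it also solves an extremal problem. Among one-factor copulas with symmetric CI links, its members are the ones that attain the Simes bound at every level.

The singular component of these copulas is discussed in [14] as a possible objection to them. Theorem 2 shows that it cannot be avoided: a dependent PRDS copula that is BH-exact must have ties.

In the hydrological language of [14], consider the event that, for some $k$, at least $k$ of the $d$ sites fall below their quantile of order $\alpha k/d$. Under any FDG copula its return period is $1/\alpha$, whatever the generators and the dimension.

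Two questions are left open. The first is whether Theorem 4 has an analogue in fixed dimension when the links are concave in the factor only. The second is to classify the one-factor copulas that are exact on a restricted range of levels.

## A Appendix

**Proof of Lemma 1.** (i) The events $\{U_j\le u_j\text{ for all }j\}$, with all $u_j\in[v,1]$, form a $\pi$-system generating $\mathcal F^1_v$. For $u\le v$, the integral of $M_i(u)$ over such an event is $C(u_1,\dots,u,\dots,u_d)/u$, with $u$ in position $i$. The equivalence follows.

(ii) If the $M_i$ are reverse martingales, so is their sum. Conversely, let $u<v\le\alpha$. By exchangeability, $E[N(u)\mid\mathcal F_v^\alpha]$ is a symmetric function of the $d$ paths $(M_j(s))_{v\le s\le\alpha}$. It is therefore $\mathcal N_v^\alpha$-measurable, and equals $uN(v)/v$. By exchangeability again, $P(U_i\le u\mid\mathcal F_v^\alpha)$ takes the same value for all $i$ with $U_i\le v$, and it vanishes for the other $i$. This common value must be $u/v$.

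(iii) We use the classical fact that a product of finite-variation martingales with no common jumps is a martingale. Fix $S\subset\{1,\dots,d\}$ and $u_i\in(0,\alpha]$ for $i\in S$. Put $Y_i(t)=M_i(\max(t,u_i))$ and $Y=\prod_{i\in S}Y_i$.

Take a partition of $[\min u_i,\alpha]$ with mesh $\delta$. On each cell $(s,t]$, expand $Y(s)-Y(t)$ in the increments $Y_i(s)-Y_i(t)$. The linear terms have conditional mean zero given $\mathcal F_\alpha^\alpha$. Each increment is bounded by a constant times $t-s+\mathbf 1(s<U_i\le t)$. Hence the remaining terms, summed over the cells, have $L^1$ norm of order at most
$$\delta+\sum_{i\ne j}P(|U_i-U_j|\le\delta),$$
which tends to zero with $\delta$. Thus $E[\prod_{S}M_i(u_i)\mid\mathcal F_\alpha^\alpha]=\prod_SM_i(\alpha)$, which is the claim. ∎

**Proof of Theorem 1.** (i) Let $\tau=t_{\max(R,1)}$. Since $N(t_1)=0$ when $R=0$,
$$\mathrm{FDR}=\frac{\alpha}{m}\,E\,Z(\tau). \tag{6}$$
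The variable $\tau$ is a reverse stopping time with finitely many values. If $Z$ is a reverse martingale, then $EZ(\tau)=EZ(\alpha)=d$.

Conversely, suppose that $C$ is BH-exact at level $\alpha$. Fix $0<v_0<\dots<v_r<\alpha$ and $n_1,\dots,n_r\in\{1,\dots,d+1\}$. Put $n_0=0$ and
$$L=\max\{l:N(v_l)\ge n_l\}.$$

Let $k_l=\lceil mv_l/\alpha\rceil$ for $l\le r$, and $k_{r+1}=m+1$. For large $m$, we have $k_l+d<k_{l+1}$, and the numbers $k_l-n_l$ increase with $l$ and lie in $[0,m-d]$. We can therefore choose the $q_j$ in $\{t_{k_0},\dots,t_{k_r},1\}$ so that exactly $k_l-n_l$ of them are at most $t_{k_l}$, for each $l\le r$.

For $k_l\le k<k_{l+1}$, at least $k$ p-values are at most $t_k$ if and only if
$$N(t_k)\ge n_l+k-k_l.$$
This requires $k\le k_l+d$. Almost surely no $U_i$ equals any $v_l$, so that, for $m$ large enough, $N(t_k)=N(v_l)$ whenever $k_l\le k\le k_l+d$. Then $k_L\le R\le k_L+d$, and hence $Z(\tau)\to Z(v_L)$ as $m\to\infty$.

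Since $R\ge k_0$ always, $Z(\tau)\le d/v_0$. By (6) and bounded convergence, $EZ(v_L)=d$. Applying this to two values $u<v$ of $v_0$ and subtracting gives
$$E\big[(Z(u)-Z(v))\,\mathbf 1(N(v_l)<n_l\text{ for }l=1,\dots,r)\big]=0.$$

As $r$, the $n_l$ and the $v_l\in(v,\alpha)$ vary, these events form a $\pi$-system containing the whole space. It generates $\mathcal N_v^\alpha$ up to null sets, because $N$ is almost surely continuous at $v$ and at $\alpha$. Hence $E[Z(u)\mid\mathcal N^\alpha_v]=Z(v)$ for $u<v<\alpha$. The case $v=\alpha$ follows by letting $v\uparrow\alpha$.

(ii) Letting $\alpha\uparrow1$ in (i), we see that $C$ is BH-exact if and only if $Z$ is a reverse martingale for $\mathcal N^1$. The process $N$ has the same law under $C$ and $C^s$. It remains to apply Lemma 1(i) and (ii) to $C^s$.

(iii) Necessity follows from (i) and from Lemma 1(ii) and (iii) applied to $C^s$, with $\alpha=1$ for the last assertion. Sufficiency holds because the empirical distribution function of an independent uniform sample, divided by $t$, is a reverse martingale. ∎

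**Proof of Lemma 2.** We use the leave-one-out decomposition of [2], with $m=d$. Let $R_i\ge1$ be the value of $R$ when $U_i$ is replaced by $0$. On $\{U_i\le t_k\}$, the events $\{R=k\}$ and $\{R_i=k\}$ coincide. Therefore
$$s_C(\alpha)=\sum_{i,k}\frac1kP(U_i\le t_k,\,R_i=k)=\frac\alpha d\sum_{i,k}P(R_i=k\mid U_i\le t_k).$$
Summation by parts yields
$$\alpha-s_C(\alpha)=\frac\alpha d\sum_{i=1}^d\sum_{k=2}^d\Big[P(R_i\ge k\mid U_i\le t_{k-1})-P(R_i\ge k\mid U_i\le t_k)\Big].$$
Since $R_i$ is a nonincreasing function of $U_{-i}$, every bracket is nonnegative, and so every bracket vanishes. The event $\{R_i\ge d\}$ is $\{\max_{j\ne i}U_j\le\alpha\}$, so the bracket with $k=d$ gives (2).

Under PRDS, $\Gamma_i(\cdot,\alpha)$ is concave. By (2), it meets its chord over $[0,\alpha]$ at an interior point, and so it is linear there. ∎

**Proof of Theorem 2.** Symmetrizations and margins of min-linear copulas are min-linear. Hence (d) implies (a) and (b), by Theorem 1. Lemma 2, applied to each pair, shows that (b) implies (c).

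Write $C_{ij}$ for the bivariate margins. Under (a), Theorem 1 shows that $\sum_{i\ne j}C_{ij}(u,v)$ is linear in $u\in[0,v]$. Each term is concave in $u$, so each term is linear. This is (c).

Now assume (c). We use a device of Newman [15]. Fix $i$ and $(u_j)_{j\neq i}$, and put
$$g_1=\prod_{j\ne i}\mathbf 1(U_j\le u_j),\qquad g_2=\sum_{j\ne i}\mathbf 1(U_j\le u_j)-g_1.$$
Both are nonincreasing functions of $U_{-i}$, so both conditional means given $U_i\le u$ are nonincreasing in $u$. Their sum is $\sum_{j\ne i}C_{ij}(u,u_j)/u$, which is constant for $u\le\min_{j\ne i}u_j$. Hence $E[g_1\mid U_i\le u]$ is constant on that range, which is (d).

The last assertion follows from Lemma 1(i) and (iii). ∎

**Proof of Theorem 3.** The copula (3) is min-linear, so (c) implies (b). Clearly (b) implies (a).

Assume (a). By the spectral representation [3], we may write
$$-1/\log U_j=\max_nW_j^{(n)}/\xi_n.$$
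Here $(\xi_n)$ is a unit-rate Poisson process on $(0,\infty)$, and the $W^{(n)}$ are independent copies of a nonnegative vector $W$ with $EW_j=1$, independent of $(\xi_n)$. Then $-\log C(u)=E\max_j(-W_j\log u_j)$.

Conditioning on $U_i\le u$ deletes the Poisson points with $W_i^{(n)}/\xi_n>-1/\log u$. Fewer points are deleted as $u$ increases, so $C$ is weakly PRDS.

Define $c>1$ by $\alpha^c=\alpha(d-1)/d$, and put $W^*=\max_jW_j$. Equation (2) reads $E\max(cW_i,W^*)-c=EW^*-1$, that is,
$$E\min\big((c-1)W_i,\ W^*-W_i\big)=0.$$
Thus $W_i\in\{0,W^*\}$ almost surely for each $i$. This gives (3), with $\lambda_S=E\big[W^*\,\mathbf 1(\{i:W_i>0\}=S)\big]$. ∎

**Proof of Proposition 1.** Let $0<u\le v\le\min_{j\ne i}u_j$. The Lipschitz function
$$D(x)=A_i(x,u)/u-A_i(x,v)/v$$
vanishes at $0$ and on $[G(v),1]$. The function $Q(x)=\prod_{j\ne i}\partial_1A_j(x,u_j)$ is constant on $(0,G(v))$. The difference between the values of $C/u_i$ at $u_i=u$ and at $u_i=v$ is therefore $\int_0^1D'Q=0$. ∎

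**Proof of Theorem 4.** By Proposition 1, each of (c) and (d) implies (b), and (b) implies (a). We assume (a) and derive the other statements.

For a CI link $A$, put
$$K(x,v)=A(x,v)/v,\qquad h(x)=K(x,0)=\lim_{v\downarrow0}K(x,v),\qquad \varphi(x)=h(x)/x.$$
The function $K$ is concave and nondecreasing in $x$, and continuous and nonincreasing in $v\in[0,1]$. Moreover $x\le K(x,v)\le h(x)\le1$, and $h$ is continuous on $(0,1]$.

Let $H(x,v)$ be the right derivative of $A(\cdot,v)$ at $x$. It is nonincreasing in $x$, and it is positive exactly when $K(x,v)<1$. The sets
$$O(v)=\{x\in(0,1):K(x,v)<h(x)\}$$
are open and increase with $v$.

A nonnegative concave function on an open interval is either positive everywhere or zero everywhere. Applied to $h-K(\cdot,v)$, this gives the following fact.

(∗) If $K(\cdot,v)$ is affine on an open interval $I$, then either $I\subset O(v)$, or $K(\cdot,w)=h$ on $I$ for all $w\le v$.

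A subscript $i$ refers to the link $A_i$.

*Step 1: reducing the links.* For $i=1,\dots,d$ in turn, let $B_i$ be the union of the open intervals on which all current links other than $A_i$ are flat. On each component of $B_i$, replace every $A_i(\cdot,v)$ by its chord.

This amounts to redrawing the factor uniformly within the component, so the new $A_i$ is a copula. It is concave in $x$, and it is concave in $v$ because the interpolation weights do not depend on $v$. The integral (4) is unchanged, because its other factors are constant on each component.

Suppose that $A_i$ is really altered on a component $(a,b)$. Then, for some $v$, the chord slope lies strictly between the one-sided derivatives of the old $A_i(\cdot,v)$ at the two ends. Hence the new $A_i(\cdot,v)$ has a kink at each endpoint lying in $(0,1)$.

After stage $i$, the link $A_i$ is flat on every interval on which all the others are flat. The same property, already obtained for some $k<i$, is preserved. Indeed, suppose that after stage $i$ all links but $A_k$ are flat on an open interval $J$.

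- If $J$ meets no altered component, then $A_i$ was flat on $J$ before, and so $A_k$ is flat on $J$.
- Otherwise the kinks force $J$ to lie inside an altered component, where $A_k$ is flat by the definition of $B_i$.

The final system is therefore reduced, and we work with it from now on. A system that was reduced at the start is not altered.

*Step 2: the consequence of exactness.* The copula $C$ is PRDS. Indeed, for nonincreasing $g$, the function $E[g(U_{-i})\mid U_0=x]$ is nonincreasing in $x$, and $U_0$ is stochastically increasing in $U_i$.

Fix $v\in(0,1)$ and put $Q=\prod_{j\ne i}H_j(\cdot,v)$. For $0<u<v$, the function $D=K_i(\cdot,u)-K_i(\cdot,v)$ is nonnegative and vanishes at $0$ and $1$. Lemma 2 and an integration by parts give
$$0=\int_0^1D'Q\,dx=\int_{(0,1)}D\,d(-Q).$$
Letting $u\downarrow0$, we find that the nonnegative measure $d(-Q)$ does not charge $O_i(v)$. Hence $Q$ is constant on each component of $O_i(v)$.

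Call a component $I$ of $O_i(v)$ *regular* if it contains a point $x$ with $K_j(x,v)<1$ for all $j$. On a regular component, $Q$ is a positive constant. Its factors are nonincreasing, so each of them is constant. Thus $K_j(\cdot,v)$ is affine on $I$ for every $j\ne i$. Also, for $w\in[v,1)$, the component of $O_i(w)$ containing $I$ is again regular.

*Step 3: on a regular component $I$ of $O_i(v)$, the function $K_i(\cdot,v)$ is affine too.* For $j\ne i$, Step 2 shows that $K_j(\cdot,w)$ is affine on $I$ for all $w\ge v$. By (∗), either $A_j$ is flat on $I$, or $I\subset O_j(v)$.

If the first case holds for all $j\ne i$, then $A_i$ is flat on $I$, because the system is reduced. Otherwise $I$ lies in a regular component of some $O_j(v)$ with $j\ne i$, and Step 2 applies with $j$ in place of $i$.

*Step 4: a regular component $(a,b)$ of $O_i(v)$ has $a=0$.* Suppose that $a>0$, and drop the subscript $i$. By Step 3, $K(\cdot,v)$ is the chord of $h$ over $[a,b]$, and it lies strictly below $h$ inside. Therefore
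$$h(b)-h(a)<(b-a)\,h'(a+). \tag{7}$$

Let $w_0\ge v$ be the largest $w$ with $K(a,w)=h(a)$. We have $w_0<1$. Otherwise $h(a)=a$, so that $h$ is the identity by concavity, and $O(v)$ is empty.

For $w\in(w_0,1)$, the interval $[a,b)$ lies in a regular component of $O(w)$. So $A(\cdot,w)$ is affine on $[a-\varepsilon,b]$ for some $\varepsilon>0$. Since $A$ is 2-increasing, and $K(\cdot,w_0)\le h$ with equality at $a$,
$$\begin{aligned}
\frac{A(b,w)-A(a,w)}{b-a}&=\frac{A(a,w)-A(a-\varepsilon,w)}{\varepsilon}\ge\frac{A(a,w_0)-A(a-\varepsilon,w_0)}{\varepsilon}\\
&\ge w_0\,\frac{h(a)-h(a-\varepsilon)}{\varepsilon}\ge w_0\,h'(a+).
\end{aligned}$$
Letting $w\downarrow w_0$ gives $K(b,w_0)-h(a)\ge(b-a)h'(a+)$. As $K(b,w_0)\le h(b)$, this contradicts (7).

*Step 5: every component is regular.* Take $x<x'$ in a component $I$ of $O_i(v)$, and let
$$T=\{w\in[v,1):\max_jK_j(x,w)<1\}.$$
This set is open in $[v,1)$. It is nonempty, since $K_j(x,w)\le x/w$.

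If $w\in T$, the component of $O_i(w)$ containing $I$ is regular. By Steps 2 to 4, all the $K_j(\cdot,w)$ are then linear on $[0,x']$, so that $\max_jK_j(x,w)\le x/x'$. This bound passes to limits, so $T$ is also closed in $[v,1)$. Hence $v\in T$, and $I$ is regular.

*Step 6: proof of (c).* For $v<1$, we have shown that $\bigcup_iO_i(v)$ is an interval $(0,G(v))$, possibly empty, on which every $K_j(\cdot,v)$ is linear. The function $G$ is nondecreasing, and we set $G(1)=1$. For $x\ge G(v)$ we have $K_j(x,v)=h_j(x)$. Therefore
$$K_j(x,v)=x\,\varphi_j\big(\max(x,G(v))\big), \tag{8}$$
which is (5).

*Step 7: proof of (d).* Suppose that the original links are symmetric. We need two facts about a CI link satisfying (8).

First, if it is symmetric, then it is a Durante copula with the concave generator $h$. Indeed, $A(t,\cdot)$ is linear on $[0,t]$ when $G(t)\le t$, and $A(\cdot,t)$ is linear on $[0,t]$ when $G(t)\ge t$. By symmetry, both sections are linear for every $t$. This settles the case where Step 1 altered nothing.

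Second, if it is flat on $(a,b)$, then it is flat on $(0,b)$. To see this, take $x_0\in(a,b)$ and let $v_0=\sup\{v:G(v)\le x_0\}$, with $\sup\emptyset=0$. By (8) and continuity in $v$, the function $K(\cdot,v_0)$ is linear on $(0,x_0]$ and equals $h$ at $x_0$. By flatness it is linear on $(0,b)$. By (∗), $h$ is then linear on $(0,b)$, and (8) gives the claim.

An alteration in Step 1 creates a flat interval with kinks at its interior endpoints. By the second fact, this interval must be of the form $(0,b)$. Let $A_i$ be the first link altered. If $b=1$, then $C=\Pi$, which is FDG.

If $b<1$, all links are now flat on $(0,b)$ and $A_i$ has a kink at $b$. So no later stage alters anything. The links other than $A_i$ are thus still symmetric, and are Durante copulas by the first fact.

By the maximality of $b$, there is $j\ne i$ such that $h_j$ is not linear on any $(0,b')$ with $b'>b$. By concavity, $\varphi_j$ is strictly decreasing on $[b,1]$. Comparing (8) with the Durante form of $A_j$ at $x=b$ gives
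$$\max(b,G(v))=\max(b,v)\quad\text{for all }v.$$
Since $\varphi_i$ is constant on $(0,b]$, equation (8) becomes $K_i(x,v)=x\varphi_i(\max(x,v))$. So $A_i$ is a Durante copula as well. ∎

**Proof of Theorem 5.** (i) We keep the notation $K,h,\varphi,H$, which requires only the present assumptions. For $y\in(0,1)$, put $\psi(y)=\sup_{0<t\le1}H(y,t)/t$, so that $\psi(y)\ge1$. By concavity,
$$H(y,t)/t\le K(y,t)/y\le\varphi(y). \tag{9}$$

We first show that, if $\alpha\psi(y)<1$, then
$$\limsup_{d\to\infty}s_{C_d}(\alpha)\le y+\alpha\,(1-h(y)). \tag{10}$$
This is a one-sided version of formula (2.15) in [8], which is proved there under continuity assumptions that we do not make.

Given $U_0=x$, the $U_i$ are independent with a common distribution function $F_x$. For almost every $x$, it agrees with $H(x,\cdot)$ at all rational points. Take such an $x>y$ at which $h$ is differentiable. Then $F_x(t)\le\psi(y)t$ for all $t$. Moreover, $H(x,t)/t\to h'(x)$ as $t\downarrow0$, because the concave functions $K(\cdot,t)$ converge to $h$. So for any $c>h'(x)$ there is $\varepsilon>0$ with $F_x(t)\le ct$ on $[0,\varepsilon]$.

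A rejection requires $N(t_k)/d\ge t_k/\alpha$ for some $k\ge1$. There are two cases.

- By the Glivenko–Cantelli theorem, the conditional probability that this happens with $t_k>\varepsilon$ tends to zero.
- Write $U_i=F_x^{-1}(V_i)$ with independent uniform $V_i$. If it happens with $t_k\le\varepsilon$, then at least $k$ of the $V_i$ are at most $c\alpha k/d$. By the Simes identity for independent variables, this has probability at most $c\alpha$.

The upper limit of the conditional size is thus at most $\alpha h'(x)$. Fatou's lemma gives (10).

If $\psi(y)<\varphi(y)$ for some $y$, then the right side of (10) is smaller than $\alpha$ whenever $\psi(y)<1/\alpha<\varphi(y)$. It remains to show that $\psi\equiv\varphi$ forces $A$ to be a $G$-link.

For each $y$, choose $r_n\to r(y)\in[0,1]$ with $H(y,r_n)/r_n\to\varphi(y)$. By (9), $K(y,r(y))=h(y)$. For $0<x<y$, concavity gives $K(x,r_n)\le K(y,r_n)-(y-x)H(y,r_n)/r_n$, and so
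$$K(x,r(y))\le x\varphi(y).$$

Put $G(v)=\sup\{y:r(y)<v\}$, with $\sup\emptyset=0$. For $y>G(v)$ we have $r(y)\ge v$, and hence $K(y,v)=h(y)$. This identity also holds at $y=G(v)$ when $G(v)>0$.

For $0<x<G(v)$, let $y$ tend to $G(v)$ along points with $r(y)<v$. This gives $K(x,v)\le x\varphi(G(v))$, and concavity gives the reverse inequality. Hence (8) holds.

(ii) Sufficiency is Proposition 1. For necessity, Theorem 1 shows that $Z/d$ is a reverse martingale for each $d$. As $d\to\infty$, $Z(t)/d$ converges almost surely and boundedly to $H(U_0,t)/t$. By Jensen's inequality, $E\,(H(U_0,t)/t-c)_+$ is nonincreasing in $t$ for every $c$. Since $H(\cdot,t)$ is nonincreasing, we have, for $x\in(0,1)$,
$$K(x,t)=\min_{c}\big\{cx+E\,(H(U_0,t)/t-c)_+\big\}.$$
So $K$ is nonincreasing in $t$, and part (i) shows that $A$ is a $G$-link. ∎

## References

[1] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57(1):289–300, 1995.

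[2] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *The Annals of Statistics*, 29(4):1165–1188, 2001.

[3] L. de Haan. A spectral representation for max-stable processes. *The Annals of Probability*, 12(4):1194–1204, 1984.

[4] E. Dobriban. The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208, 2026.

[5] F. Durante. A new class of symmetric bivariate copulas. *Journal of Nonparametric Statistics*, 18(7–8):499–510, 2006.

[6] F. Durante, A. Kolesárová, R. Mesiar, and C. Sempi. Semilinear copulas. *Fuzzy Sets and Systems*, 159(1):63–76, 2008.

[7] F. Durante, J. J. Quesada-Molina, and M. Úbeda-Flores. On a family of multivariate copulas for aggregation processes. *Information Sciences*, 177(24):5715–5724, 2007.

[8] H. Finner, T. Dickhaus, and M. Roters. Dependency and false discovery rate: asymptotics. *The Annals of Statistics*, 35(4):1432–1455, 2007.

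[9] P. Heesen and A. Janssen. Inequalities for the false discovery rate (FDR) under dependence. *Electronic Journal of Statistics*, 9:679–716, 2015. Numbering as in arXiv:1410.8290.

[10] P. Heesen and A. Janssen. Dynamic adaptive multiple tests with finite sample FDR control. *Journal of Statistical Planning and Inference*, 168:38–51, 2016.

[11] P. Krupskii and H. Joe. Factor copula models for multivariate data. *Journal of Multivariate Analysis*, 120:85–101, 2013.

[12] L. Lei. How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812, 2026.

[13] A. W. Marshall. Copulas, marginals, and joint distributions. In *Distributions with Fixed Marginals and Related Topics*, pages 213–222. Institute of Mathematical Statistics, 1996.

[14] G. Mazo, S. Girard, and F. Forbes. A flexible and tractable class of one-factor copulas. *Statistics and Computing*, 26(5):965–979, 2016.

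[15] C. M. Newman. Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics*, 74(2):119–128, 1980.

[16] S. K. Sarkar. Some probability inequalities for ordered MTP₂ random variables: a proof of the Simes conjecture. *The Annals of Statistics*, 26(2):494–504, 1998.

[17] R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 73(3):751–754, 1986.

[18] J. D. Storey, J. E. Taylor, and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *Journal of the Royal Statistical Society, Series B*, 66(1):187–205, 2004.

[19] K. Strokorb and M. Schlather. An exceptional max-stable process fully parameterized by its extremal coefficients. *Bernoulli*, 21(1):276–302, 2015.

[20] W. J. Su. The FDR-linking theorem. arXiv:1812.08965, 2018.

[21] Sharp false discovery rate bounds for the Benjamini–Hochberg procedure under conditional independence. Preprint, arXiv:2612.48850.
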